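# Optimal Liquidation with a Condition on the Observed Price: Bunching of the Closing Price at the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum price order requires full liquidation only when the closing price exceeds a limit $\ell$. Earlier work imposes this condition on the unaffected price. We impose it on the observed price $S$, which contains the trader's own permanent impact. The terminal constraint then depends on the control, and the problem is neither homogeneous nor, in general, convex. We work in the Almgren–Chriss framework with linear permanent impact, temporary impact of exponent $\delta>0$, liquidity bounded above and below, and no short positions. An optimal strategy exists however large the permanent impact is.

Our main result describes what such strategies do to the closing price. Assume that volatility and liquidity are bounded, nondegenerate Itô processes with bounded coefficients, and that the unaffected closing price has a bounded density. If the temporary impact is concave ($\delta<1$), every optimal strategy satisfies
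$$\mathbb P(\ell-\varepsilon\le S_T\le \ell)\sim c_*\varepsilon^{\delta},\qquad 0<c_*<\infty,$$
and the position is closed exactly on $\{S_T>\ell\}$. If $\delta\ge1$, the same probability is $O(\varepsilon)$. For $\delta<1$ the power law also holds for the writer of a digital option who trades the underlying.

## 1 Introduction

A seller who has to close a position by time $T$ may want to be released from this obligation if the price falls. Kruse and Popier [15] and Aksu, Popier and Sezer [1] model this by requiring the terminal position $Q_T$ to vanish only on a given event. The first example in [1] is $\{\bar S_T\ge\ell\}$, where $\bar S$ is the part of the price that trading does not affect. This event does not depend on the strategy. The value function can therefore be made homogeneous in the position and described by a scalar backward stochastic differential equation (BSDE) with a singular terminal value; see also [4, 10].

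This reduction comes with three restrictions in [1]:

1. The condition is not on the price that the market quotes.
2. Unless costs are quadratic, the permanent impact has to depend on the size of the position.
3. The permanent impact has to be small, in a sense that textbook parameter values violate, as the authors point out.

The present work puts the condition on the quoted price
$$S_t=S_0+\bar S_t+k(Q_t-q_0),$$
with the linear permanent impact of [2], any $k>0$, and no short positions. The trader can now influence whether the obligation applies. It is then natural to ask what the order does to the closing price.

The answer depends on the exponent $\delta$ of the temporary impact. Empirically this impact is concave; [3] estimates $\delta=3/5$. Under Assumptions 1 and 2 below (bounded, regular volatility and liquidity, and a bounded density for $\bar S_T$), we prove that for $0<\delta<1$ every optimal strategy gives
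$$\mathbb P(\ell-\varepsilon\le S_T\le\ell)\sim c_*\varepsilon^\delta,\qquad \mathbb P(\ell\le S_T\le\ell+\varepsilon)=o(\varepsilon^\delta),\qquad \varepsilon\downarrow0, \tag{1}$$
with $c_*>0$ (Theorems 5.1 and 6.1). So the closing price never equals the limit, but it accumulates just below it, and *the exponent of the accumulation is the impact exponent*. Volatility, liquidity and permanent impact affect only the constant. No Markov property, convexity or uniqueness is assumed. For $\delta\ge1$ both probabilities are $O(\varepsilon)$ (Proposition 3.5).

To our knowledge, no law of the form (1) has been derived before for an optimally controlled price. With quadratic costs, the cheapest way to keep a Brownian motion out of a set is to condition it (see [8]); for a terminal half-line this leaves a bounded density. The works [16, 17] treat power costs with constraints that hold at all times. Trading that changes the payoff of a derivative is studied in [12, 13]. In the pinning models of [5], power-law impact can produce an atom at a strike, but the trading rule there is a prescribed delta hedge.

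Section 2 defines the problem and places it in a class of threshold contracts that also contains digital options. Section 3 proves existence by a lattice argument in the spirit of [18, 9]. It then uses the fact that the marginal execution cost is a martingale, a first-order condition familiar from [4]. Moving the price by $\varepsilon$ in the last $\varepsilon^2$ units of time requires a marginal cost of order $\varepsilon^{-\delta}$. Doob's inequality then leads to the upper bound $C\varepsilon^\delta$ when $\delta<1$.

The main work is to show that this bound is attained, with a limiting constant. Section 4 proves that near $(T,\ell)$ every optimal trading rate is close to one universal feedback. The feedback comes from a self-similar solution of a viscous Hamilton–Jacobi equation constructed by Bidaut-Véron and Dao [7]. Section 5 weights the law of the rescaled price by the derivative of this solution. This Doob transform turns a transient diffusion into an ergodic one, and we show that a positive amount of mass survives until time $T$. Section 6 identifies the event on which the position is closed.

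## 2 Definitions

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions, and write $\mathbb E_t,\mathbb P_t$ for conditioning on $\mathcal F_t$. Fix $r>1$ (denoted $\hat p$ in [1]) and put
$$\delta=r-1,\qquad p=\frac r{r-1},\qquad \kappa=1-\frac r2=\frac{1-\delta}2 .$$
We use the notation $x^{[\delta]}=|x|^\delta\operatorname{sgn}x$ and $\langle x\rangle=1+|x|$. Throughout, $\tau=T-t$.

A *strategy* is a progressively measurable selling rate $v$ with $\mathbb E\int_0^T|v|^r dt<\infty$. We identify it with the position $Q_t=q_0-\int_0^t v_s\,ds$. The observed price is $S_t=S_0+\bar S_t+k(Q_t-q_0)$, where $\bar S$ is a martingale with $\bar S_0=0$ and $\bar S_T\in L^p$. Execution costs accrue at rate $\eta_t|v_t|^r/r$. The process $\eta$ is progressively measurable with values in a compact subset of $(0,\infty)$; it includes the effect of market volume.

As in [1], the remaining position is valued at $Q_TS_T$. Integration by parts shows that, for $q_0>0$, maximizing expected wealth under the minimum price condition is the problem
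$$\text{minimize }\ \mathbb E\Big[\int_0^T\frac{\eta_t}{r}|v_t|^r dt-\frac k2Q_T^2\Big]\quad\text{subject to }\ Q\ge0,\ \ Q_T=0\text{ on }\{S_T>\ell\}. \tag{2}$$
Define
$$B_t=S_0+\bar S_t-kq_0-\ell,\qquad X_t=S_t-\ell=B_t+kQ_t,\qquad \Lambda_t=1+|\bar S_t| .$$
The terminal constraint in (2) says that $0\le Q_T\le B_T^-/k$. This bound prevents the trader from inflating the value of the position by unlimited purchases.

### 2.1 Threshold contracts

A *threshold contract* consists of a level $\underline q\in\{0,-\infty\}$ with $\underline q<q_0$, a penalty $F\in(0,\infty]$, and an $\mathcal F_T$-measurable random function $G$ such that
$$G(0)=0,\qquad |G(q)-G(q')|\le C\Lambda_T|q-q'| .$$
If $\underline q=0$ we also require $G=0$ on $(-\infty,0]$. With $\infty\cdot0=0$, the cost of a strategy is
$$J(Q)=\mathbb E\Big[\int_0^T\frac{\eta_t}{r}|v_t|^r dt+G(Q_T)+F\mathbf 1_{\mathbf D}\Big],\qquad \mathbf D=\{S_T>\ell,\ Q_T>\underline q\}. \tag{3}$$
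A *minimizer* always means one with finite cost.

If $\underline q=0$, replacing $Q$ by $Q^+$ leaves the terminal cost unchanged and strictly lowers the running cost unless $Q\ge0$. Minimizers are therefore nonnegative. Hence (2) has the same minimizers as (3) with
$$\underline q=0,\qquad F=\infty,\qquad G(q)=-\tfrac k2\big(q^+\wedge B_T^-/k\big)^2 .$$
The choice $\underline q=-\infty$, $F<\infty$, $G=0$ describes the writer of a digital call with strike $\ell$ whose final position is valued net of the permanent impact of unwinding it.

### 2.2 Assumptions

Existence requires nothing more. For the law of $S_T$ we use the following.

**Assumption 1.** $\bar S=\int_0^\cdot\sigma\,dW$, where $W$ is an $\mathbb F$-Brownian motion and $\sigma$ takes values in a compact interval $\Sigma\subset(0,\infty)$. The law of $\bar S_T$ has a bounded density.

**Assumption 2.** $\sigma$ and $\eta$ are continuous semimartingales. Their finite variation parts and their quadratic variations are Lipschitz in time, with a deterministic constant.

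Both hold for constant coefficients. They also hold when $\sigma$ and $\eta$ are smooth positive functions of a square-root variance process, constant near $0$ and near $\infty$, and the correlation with $W$ is not $\pm1$. The density bound then follows by conditioning on the noise driving the variance.

In the proofs we take $k=1$, which amounts to changing the unit of $Q$. Constants $C,c>0$ may change from line to line.

Under Assumption 1, all moments of $\Lambda_t$ are bounded and $\mathbb E_t\Lambda_T^p\le C\Lambda_t^p$. Since $\mathbb P_t(|B_T-B_t|\le C\sqrt\tau)\ge1/2$, we also have
$$\mathbb P(|B_t|\le\rho)\le C\rho\qquad\text{for }\rho\ge\sqrt\tau. \tag{4}$$
Finally, by the Dambis–Dubins–Schwarz theorem, $\bar S_{t+\cdot}-\bar S_t$ is a Brownian motion independent of $\mathcal F_t$, run with a clock whose speed is bounded above and below.

## 3 Analysis of the control problem

### 3.1 Existence

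**Theorem 3.1.** *Let $r>1$. If some strategy has finite cost, then $J$ has a minimizer. This is the case when $\underline q=0$ or $F<\infty$. In particular, (2) has a finite value and an optimal strategy for every $k>0$.*

*Proof.* If $\underline q=0$ or $F<\infty$, liquidation at constant speed has finite cost. Young's inequality gives $J(Q)\ge c\,\mathbb E\int|v|^r dt-C$, so $J^*=\inf J$ is finite.

The terminal cost is a function of $(\omega,Q_T)$, because $\mathbf D=\{Q_T>\underline q\vee(-B_T)\}$. For two strategies $Q$ and $\tilde Q$, the derivatives of $Q\wedge\tilde Q$ and $Q\vee\tilde Q$ are almost everywhere a permutation of those of $Q$ and $\tilde Q$. Hence
$$J(Q\wedge\tilde Q)+J(Q\vee\tilde Q)=J(Q)+J(\tilde Q), \tag{5}$$
and the same identity holds for the running cost alone.

Next let $(Q^j)$ be a monotone sequence with $J(Q^j)\le L$. The rates are bounded in $L^r(dt\otimes\mathbb P)$, so a subsequence converges weakly to the rate of a strategy $Q$. By monotonicity, $Q^j_t\to Q_t$ almost surely and in $L^r$ for every $t$. The running cost is weakly lower semicontinuous, the $G$-term converges, and Fatou's lemma applies to the penalty. Thus $J(Q)\le L$.

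Choose $Q^j$ with $J(Q^j)\le J^*+2^{-j}$. By (5) and induction, $J(\min_{n\le j\le m}Q^j)\le J^*+2^{1-n}$. Apply the previous paragraph to the decreasing limit $m\to\infty$, and then to the increasing limit $n\to\infty$. $\square$

### 3.2 The marginal cost

From now on Assumption 1 holds, and $Q$ is any minimizer for any threshold contract.

**Lemma 3.2.** *After $v$ is changed on a $dt\otimes\mathbb P$-null set, $N=\eta v^{[\delta]}$ is a càdlàg martingale on $[0,T)$, bounded in $L^1$. With $v^*=\sup_{t<T}|v_t|$,*
$$\mathbb P(v^*\ge\lambda)\le C\lambda^{-\delta},\qquad\lambda>0. \tag{6}$$

*Proof.* The running cost has derivative $\mathbb E\int Nw\,dt$ in the direction $w$. Take $A\in\mathcal F_t$ and intervals $I,I'\subset[t,T]$. The direction $\mathbf 1_A(\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|)$ leaves $Q_T$ unchanged. So $\tilde N_t=\mathbb E_t\big[|I|^{-1}\int_IN\big]$ does not depend on $I\subset[t,T]$, and $\tilde N$ is a martingale. Shrinking $I$ to $t$ gives $\tilde N_t=N_t$ for almost every $t$. We redefine $v$ so that $N$ is the càdlàg version of $\tilde N$.

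Selling more cannot enlarge $\mathbf D$. The direction $\mathbf 1_A\mathbf 1_{[t,T]}$ therefore gives $N_t\ge-C\,\mathbb E_t\Lambda_T$. This proves the $L^1$ bound, and (6) is Doob's inequality. $\square$

The next lemma uses the tracking control that appears in [6]. For $r<2$ it cancels Brownian noise exactly at finite cost.

**Lemma 3.3.** *Let $r<2$. Let $M$ be a continuous martingale on $[t,T]$ with $M_t=0$, $d[M]_s=\lambda_s\,ds$ and $\mathbb E_t\lambda_s\le\bar\lambda$, where $\bar\lambda$ is bounded and $\mathcal F_t$-measurable. Then $w_s=\int_t^s(T-s')^{-1}dM_{s'}$ satisfies*
$$\int_t^Tw_s\,ds=M_T,\qquad \mathbb E_t\int_t^T|w_s|^r ds\le C\bar\lambda^{r/2}\tau^\kappa .$$

*Proof.* We have $\mathbb E_tw_s^2\le\bar\lambda/(T-s)$, which gives the estimate because $r<2$. Moreover $\int_t^sw=M_s-(T-s)w_s$, and the last term tends to $0$ in $L^2$ as $s\uparrow T$. $\square$

In particular, for $r<2$ every threshold contract has a minimizer.

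A minimizer is also optimal conditionally on $\mathcal F_t$ among its continuations after $t$. Otherwise one could switch to a better continuation on an event of $\mathcal F_t$. Define
$$y_t=\frac{X_t}{\sigma_t\sqrt\tau},\qquad \hat v_t=\frac{\sqrt\tau\,v_t}{\sigma_t},\qquad \mathcal E_t=\mathbb E_t\int_t^T|v_s|^r ds .$$

**Lemma 3.4.** *Let $r<2$. For every $t<T$, almost surely,*
$$\tau|v_t|^r\le C\mathcal E_t,\qquad \mathcal E_t+F\,\mathbb P_t(\mathbf D)\le C\min\{F,\ \tau^\kappa(1+y_t^+)^r\}+C\tau\Lambda_t^p. \tag{7}$$

*Proof.* The first bound holds because $|N|^p$ is a submartingale comparable to $|v|^r$.

For the second, compare $v$ with a continuation $\tilde v$. For any $\epsilon>0$, Young's inequality bounds the difference of the $G$-terms by $\epsilon\int_t^T(|v|^r+|\tilde v|^r)+C_\epsilon\tau\Lambda_T^p$. The choice $\tilde v=0$ incurs a penalty of at most $F$. Alternatively take $\tilde v=X_t^+/\tau+w$, where $w$ tracks $\bar S-\bar S_t$ as in Lemma 3.3. This choice ends with $X_T\le0$, and its running cost is at most $C\tau^\kappa(1+y_t^+)^r$. $\square$

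We record two consequences of (7), for $r<2$:
$$|\hat v_t|\le C\big(1+y_t^++\sqrt\tau\,\Lambda_t^{1/\delta}\big), \tag{8}$$
$$|v_t|\le C\big(\tau^{-1/r}+\Lambda_t^{1/\delta}\big)\quad\text{if }F<\infty\text{ or }X_t\le0. \tag{9}$$

### 3.3 An upper bound near the limit

**Proposition 3.5.** *Let Assumption 1 hold, and suppose that $r<2$ or $F=\infty$. Put $\beta=\delta\wedge1$. Then*
$$\mathbb P(|X_t|\le\rho)\le C\rho^\beta\qquad\text{for }0\le t\le T,\ \ \rho\ge\sqrt{T-t}. \tag{10}$$
*In particular $\mathbb P(S_T=\ell)=0$. For problem (2) with $r\ge2$, we have $\mathbb P(|S_T-\ell|\le\varepsilon)\le C\varepsilon$.*

*Proof.* Fix $R\ge4$, let $\rho$ be small, and put $t=T-\rho^2$. Consider the event
$$A=\{|X_t|\le R\rho,\ \ Q_t-\underline q\ge\rho,\ \ \Lambda_t\le\rho^{-\delta}\}.$$
By the time change, $\mathbb P_t(\bar S_T-\bar S_t\ge(R+1)\rho)\ge2c_R>0$. On $A$ we have $\mathbb P_t(\mathbf D)\le c_R$ for small $\rho$. This is clear if $F=\infty$, and follows from (7) otherwise.

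Suppose that $A$ and this price rise occur and $\mathbf D$ does not. Then $X_T\le0$ or $Q_T\le\underline q$. In both cases $\int_t^Tv\ge\rho$, so $v^*\ge1/\rho$. Thus $c_R\mathbb P(A)\le\mathbb P(v^*\ge1/\rho)$.

If $|X_t|\le R\rho$ and $Q_t-\underline q<\rho$, then $\underline q=0$ and $|B_t|\le(R+1)\rho$. Using (4), the moments of $\Lambda_t$ and (6), we obtain
$$\mathbb P(|X_{T-\rho^2}|\le R\rho)\le C_R\big(\mathbb P(v^*\ge1/\rho)+\rho\big)\le C_R\rho^\beta. \tag{11}$$

Let $\Phi(\rho)$ be the supremum of $\mathbb P(|X_{t'}|\le\rho)$ over $t'\in[0,T]$ with $T-t'\le\rho^2$. If $v^*<1/\rho$, $|X_{t'}|\le\rho$ and $|X_t|>R\rho$, then $|\bar S_{t'}-\bar S_t|\ge|X_t|/2$. Splitting according to the size of $|X_t|$ and using Chebyshev's inequality gives
$$\Phi(\rho)\le C_R\rho^\beta+C\sum_{j\ge0}(2^jR)^{-2}\,\Phi(2^{j+1}R\rho),$$
with $C$ independent of $R$. After enlarging $C_R$, this holds for all $\rho>0$.

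The finite quantity $\Theta=\sup_{\rho\ge\rho_0}\rho^{-\beta}\Phi(\rho)$ therefore satisfies $\Theta\le C_R+CR^{-1}\Theta$. Take $R$ large and let $\rho_0\downarrow0$. $\square$

Since there is no atom at $\ell$, optimal strategies for (2) remain admissible and optimal if $\{S_T>\ell\}$ is replaced by $\{S_T\ge\ell\}$.

## 4 PDE Analysis

In this section and the next, $1<r<2$ and both assumptions hold.

### 4.1 The self-similar solution

We use the following result of Bidaut-Véron and Dao [7, Theorem 1.3], rescaled to our normalization. The equation
$$U_\tau=\tfrac12U_{xx}-\tfrac1p|U_x|^p\qquad(\tau>0,\ x\in\mathbb R)$$
has a solution $U(\tau,x)=\tau^\kappa f(x/\sqrt\tau)$ whose profile $f\in C^2(\mathbb R)$ satisfies
$$\tfrac12f''+\tfrac y2f'=\kappa f+\tfrac1p|f'|^p, \tag{12}$$
$$f(y)\sim y^r/r\quad(y\to+\infty),\qquad f(y)\sim c_f|y|^{\delta-2}e^{-y^2/2}\quad(y\to-\infty),$$
for some $c_f>0$. Set
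$$h=f',\qquad a=h^{1/\delta},\qquad b=\frac y2-a+\frac{h'}h,$$
$$\mathcal L=\tfrac12\partial_y^2+\big(\tfrac y2-a\big)\partial_y,\qquad \mathcal A=\tfrac12\partial_y^2+b\,\partial_y .$$

**Lemma 4.1.** *The functions $f,h,h'$ are smooth and positive, and $h+h'+|h''|\le C\langle y\rangle^3$. For every smooth $\psi$,*
$$(\mathcal L+\tfrac\delta2)(h\psi)=h\,\mathcal A\psi . \tag{13}$$
*Moreover $a(y)\sim y$ at $+\infty$, $h(y)\sim c_f|y|^{\delta-1}e^{-y^2/2}$ at $-\infty$, and $b(y)/y\to-1/2$ as $|y|\to\infty$.*

*Proof.* There are points arbitrarily far to the left at which $f>0$ and $f'>0$. At a first zero of $f'$ to the right of such a point, (12) would give $f''>0$, which is impossible. So $f,h>0$, and $f$ is smooth. Differentiating (12) gives $(\mathcal L+\delta/2)h=0$, which implies (13).

By (12),
$$\frac{h'}h=-y+2\kappa\frac fh+\frac2p\,a. \tag{14}$$
Hence $h'>0$ on $(-\infty,0]$. At any zero of $h'$ we have $h''=-\delta h<0$, so $h'$ would stay negative afterwards. This contradicts the growth of $f$, so $h'>0$ everywhere.

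At $+\infty$, convexity gives $h\sim y^\delta$, so $a\sim y$. Since $-1+2\kappa/r+2/p=0$, (14) gives $h'/h=o(y)$ there.

At $-\infty$ we have $h\to0$ and $h'\ge|y|h$. Thus $f\le h/|y|$, and (14) gives $h'/h=|y|+o(1)$. By l'Hôpital's rule, $f\sim h/|y|$.

These facts give the stated asymptotics. The polynomial bounds follow from the equations for $f$ and $h$. $\square$

The diffusion generated by $\mathcal A$ is therefore positive recurrent. Its invariant law is $\Pi(dy)=h(y)g(y)\,dy$, where
$$g(y)=Z^{-1}h(y)\exp\Big(\frac{y^2}2-2\int_{-\infty}^ya\Big)$$
and $Z$ is the normalizing constant. The function $g$ is integrable at $+\infty$, and
$$g(y)\sim\delta\,C_\delta|y|^{\delta-1}\quad(y\to-\infty),\qquad C_\delta:=\frac{c_f}{\delta Z}. \tag{15}$$

The next lemma identifies $f(y)$ as the least cost of steering a Brownian motion from $y$ into $(-\infty,0]$. It also shows that this cost is stable when the constraint is slightly violated.

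**Lemma 4.2.** *Let $\hat W$ be a Brownian motion on $[0,1]$ in some filtration. For a control $u$, put $\xi_s=y+\hat W_s-\int_0^su$.*

*(i) There is a control $u^y$ with*
$$\xi_1\le0,\qquad \mathbb E\int_0^1\frac{|u^y|^r}r\,ds\le f(y),\qquad \mathbb E|u^y_s|^4\le C\langle y\rangle^4(1-s)^{-2}.$$

*(ii) For every control $u$ and every $\rho\in(0,1]$,*
$$\mathbb E\int_0^1\frac{|u|^r}r\,ds\ge f(y)-C\langle y\rangle^2\Big(\rho^{2\kappa}+\rho^{-2}\,\mathbb P(\xi_1>\rho)^{1/2}\Big).$$

*Both statements also hold conditionally on the initial $\sigma$-field, when $y$ is measurable with respect to it.*

*Proof.* (i) Use the feedback $u^y_s=a(\bar\xi_s)/\sqrt{1-s}$, where $\bar\xi_s=\xi_s/\sqrt{1-s}$. The function $a$ is smooth and $0<a(x)\le C(1+x^+)$, so there is a strong solution on $[0,1)$.

The generator of $\bar\xi$ is $\mathcal L/(1-s)$, and $\mathcal L(x^+)^4\le C-(x^+)^4$. Hence $\mathbb E(\bar\xi_s^+)^4\le C\langle y\rangle^4$. This gives the moment bound and $\xi_1\le0$. By Itô's formula, $U(1-s,\xi_s)+\int_0^s|u^y|^r/r$ is a nonnegative local martingale, which gives the cost bound.

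(ii) We may assume that the cost is finite. Replacing $u$ by $u^+$, we may also assume $u\ge0$, so that $\xi\le y+\hat W$.

By Itô's formula and Young's inequality, $U(1+\rho^2-s,\xi_s)+\int_0^su^r/r$ is a local submartingale on $[0,1]$. It is nonnegative and dominated by an integrable variable. Therefore
$$U(1+\rho^2,y)\le\mathbb E\int_0^1\frac{u^r}r\,ds+\mathbb E\,U(\rho^2,\xi_1).$$
The left side is at least $f(y)-C\rho^2\langle y\rangle^2$. We have $U(\rho^2,x)\le C\rho^{2\kappa}$ for $x\le\rho$, and $U(\rho^2,x)\le C\rho^{-2}(1+x^+)^2$ for all $x$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 4.2 The optimal rate near $(T,\ell)$

For $\tau\le1$ define
$$e_t=|\hat v_t-a(y_t)|+|\hat v_t^{[\delta]}-h(y_t)|,\qquad \Gamma_t=\{Q_t-\underline q\ge\tau^{(1-\kappa)/2},\ \ \Lambda_t\le\tau^{-\delta/4}\}.$$

**Proposition 4.3.** *There is $\gamma>0$ such that, whenever $0<\tau\le1$,*
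$$e_t\le C\tau^\gamma\langle y_t\rangle^4\quad\text{a.s. on }\Gamma_t, \tag{16}$$
*and, for every $Y\ge1$,*
$$\tau^{-\delta/2}\,\mathbb E\big[e_t+\sqrt\tau\langle y_t\rangle^2;\ |y_t|\le2Y\big]\le C\tau^\gamma Y^5. \tag{17}$$

*Proof.* Work on $\Gamma_t$ and write $y=y_t$. For $s\in[0,1]$ set
$$\hat W_s=\frac{W_{t+\tau s}-W_t}{\sqrt\tau},\qquad u_s=\frac{\sqrt\tau\,v_{t+\tau s}}{\sigma_t},\qquad \hat\eta_s=\frac{\eta_{t+\tau s}}{\eta_t},\qquad \Delta=\int_0^1\Big(\frac{\sigma_{t+\tau s}}{\sigma_t}-1\Big)d\hat W_s .$$
Then
$$\frac{X_T}{\sigma_t\sqrt\tau}=y+\hat W_1+\Delta-\int_0^1u .$$
The remaining running cost is $\eta_t\sigma_t^r\tau^\kappa\,\mathcal C(u)$, where $\mathcal C(u)=\mathbb E_t\int_0^1\hat\eta|u|^r/r$. By (7), $\mathcal C(u)\le C\langle y\rangle^r$. By Assumption 2,
$$\mathbb E_t\sup_s|\hat\eta_s-1|^2+\mathbb E_t\sup_s|\sigma_{t+\tau s}-\sigma_t|^2\le C\tau .$$

*Upper bound on the cost.* Lemma 3.3 gives a control $w$ with $\int_0^1w=\Delta$ and $\mathbb E_t\int_0^1|w|^r\le C\tau^{r/2}$. The continuation $u^y+w$ ends with $X_T\le0$.

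By Lemma 4.2(i) and the Cauchy–Schwarz inequality,
$$\mathbb E_t\int_0^1|\hat\eta-1||u^y|^r\le C\sqrt\tau\langle y\rangle^r\int_0^1(1-s)^{-r/2}ds .$$
Hence $\mathcal C(u^y+w)\le f(y)+C\sqrt\tau\langle y\rangle^2$. By Hölder's inequality, the conditional expectations of the two $G$-terms differ by at most $C\Lambda_t\sqrt\tau\langle y\rangle\le C\tau^{\kappa+\delta/4}\langle y\rangle$. Conditional optimality now gives
$$\mathcal C(u)\le f(y)+C\tau^{\delta/4}\langle y\rangle^2. \tag{18}$$

*Lower bound on the cost.* Let $\vartheta=\inf\{s:|\hat\eta_s-1|\ge\tau^{1/4}\}\wedge1$, and let $|z|\le1$. We apply Lemma 4.2(ii) with initial point $y+z$ and control $(u+z)\mathbf 1_{[0,\vartheta]}$. The end point is at most $\tau^{1/4}$ unless one of the events
$$\{\vartheta<1\},\qquad\{|\Delta|>\tau^{1/4}\},\qquad\mathbf D,\qquad\{Q_T\le\underline q\}$$
occurs. The first two have conditional probability at most $C\sqrt\tau$. By (7), the third has conditional probability at most $C\tau^\kappa\langle y\rangle^r$. The fourth forces $\int_0^1|u|\ge c\tau^{-\kappa/2}$, so its conditional probability is at most $C\tau^{\kappa/2}\langle y\rangle$.

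Taking $\rho=\tau^{\kappa/16}$ and using $\hat\eta\ge1-\tau^{1/4}$ on $[0,\vartheta]$, we get
$$\mathcal C(u+z)\ge f(y+z)-C\tau^{\kappa^2/8}\langle y\rangle^3. \tag{19}$$

*From costs to rates.* The map $x\mapsto x^{[\delta]}$ is $\delta$-Hölder. Since $N$ is a martingale, $\mathbb E_t\int_0^1\hat\eta\,u^{[\delta]}=\hat v_t^{[\delta]}$. Therefore
$$\mathcal C(u+z)\le\mathcal C(u)+z\,\hat v_t^{[\delta]}+C|z|^r .$$
Put $\gamma'=\min(\delta/4,\kappa^2/8)$. Combining this inequality with (18), (19) and the convexity of $f$ gives
$$z\big(h(y)-\hat v_t^{[\delta]}\big)\le C|z|^r+C\tau^{\gamma'}\langle y\rangle^3 .$$
Choose $z=\pm\tau^{\gamma'/2}$ and set $\gamma=\delta\gamma'/2$. Then $|\hat v_t^{[\delta]}-h(y)|\le C\tau^\gamma\langle y\rangle^3$. Both $|\hat v_t|$ and $a(y)$ are at most $C\langle y\rangle$, so the mean value theorem applied to $x^{[1/\delta]}$ gives (16).

*Proof of (17).* By (10), $\mathbb P(|y_t|\le2Y)\le CY\tau^{\delta/2}$. This handles the term $\sqrt\tau\langle y_t\rangle^2$ and, together with (16), the contribution of $\Gamma_t$.

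Off $\Gamma_t$ we use $e_t\le C(Y+\sqrt\tau\Lambda_t^{1/\delta})$, which follows from (8). The event $\{\Lambda_t>\tau^{-\delta/4}\}$ contributes at most $CY\tau$ to the expectation. On the rest of $\Gamma_t^c\cap\{|y_t|\le 2Y\}$ we have $e_t\le CY$ and $|B_t|\le CY\tau^{(1-\kappa)/2}$. By (4), this part contributes at most $CY^2\tau^{(1-\kappa)/2}=CY^2\tau^{\delta/2+\kappa/2}$. Since $\gamma\le\kappa/2$, (17) follows. $\square$

## 5 Analysis of the closing price

This section proves the following result.

**Theorem 5.1.** *Let $0<\delta<1$ and let Assumptions 1 and 2 hold. For every threshold contract and every minimizer,*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-\delta}\,\mathbb P(\ell-\varepsilon\le S_T\le\ell)=c_*<\infty,\qquad \lim_{\varepsilon\downarrow0}\varepsilon^{-\delta}\,\mathbb P(\ell\le S_T\le\ell+\varepsilon)=0 .$$
*Here*
$$c_*=C_\delta\lim_{R\to\infty}\lim_{t\uparrow T}\mathbb E\Big[\Big(\frac{kv_t}{\sigma_t^2}\Big)^{[\delta]};\ |S_t-\ell|\le R\sigma_t\sqrt{T-t}\Big], \tag{20}$$
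*and $C_\delta$, defined in (15), depends only on $\delta$. Moreover, $c_*>0$ if and only if $\mathbb P(Q_T>\underline q)>0$.*

The last condition is automatic for the digital option. Theorem 6.1 verifies it for the minimum price order.

In this section $s=\log(1/\tau)$ denotes logarithmic time, and $s$ is taken large. By Itô's formula and Assumption 2, the following hold per unit of $s$:

- $y_t$ has drift $y_t/2-\hat v_t+O(\sqrt\tau\langle y_t\rangle)$ and quadratic variation $1+O(\sqrt\tau\langle y_t\rangle^2)$;
- $\sigma_t$ has drift and quadratic variation $O(\tau)$;
- their covariation is $O(\sqrt\tau\langle y_t\rangle)$.

Let $\chi\ge0$ and $\psi(s,y)$ be smooth, and put $H_t=\tau^{-\delta/2}\chi(\sigma_t)h(y_t)\psi(s,y_t)$. By Lemma 4.1, the drift of $H$ per unit of $s$ is
$$\tau^{-\delta/2}\big[\chi h\,(\partial_s\psi+\mathcal A\psi)+\mathcal R_t\big], \tag{21}$$
where
$$|\mathcal R_t|\le C_\chi\langle y_t\rangle^3\big(e_t+\sqrt\tau\langle y_t\rangle^2\big)\sum_{j=0}^2|\partial_y^j\psi(s,y_t)| .$$
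Define measures $\mu_s$ on $\mathbb R$ by
$$\mu_s(\psi)=\tau^{-\delta/2}\,\mathbb E[\chi(\sigma_t)h(y_t)\psi(y_t)],$$
and put $\alpha=\gamma/16$. Fix $R_0\ge1$ such that $b(y)/y\le-1/4$ for $|y|\ge R_0$.

### 5.1 Convergence of the rescaled law

**Lemma 5.2.** *There is a finite measure $\mathfrak m$ on $\Sigma$ such that, as $t\uparrow T$,*
$$\tau^{-\delta/2}\,\mathbb P\big((\sigma_t,y_t)\in\cdot\big)\longrightarrow\mathfrak m(d\sigma)\,g(y)\,dy\quad\text{vaguely on }\Sigma\times\mathbb R. \tag{22}$$
*If $\mathfrak m=0$, then for $\chi=1$ and each $R$ we have $\mu_s([-R,R])=O(e^{-2\alpha s})$.*

*Proof.* We have $\tau^{-\delta/2}h(y_t)\le C|N_t|+\tau^{-\delta/2}e_t$. Lemma 3.2 and (17) therefore give
$$\mu_s([-2e^{\alpha s},2e^{\alpha s}])\le C. \tag{23}$$
Suppose that $\psi$ is supported in $\{|y|\le2e^{\alpha s}\}$, and that $\psi,\partial_y\psi,\partial_y^2\psi$ are bounded. The local martingale part of $H$ is then a martingale on compact $s$-intervals. By (21) and (17),
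$$\frac d{ds}\mu_s(\psi)=\mu_s(\partial_s\psi+\mathcal A\psi)+O(e^{-\gamma s/2}). \tag{24}$$

*Convergence of the mass.* Let $\zeta$ be smooth, even and nonincreasing on $[0,\infty)$, with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. Put $\zeta_Y=\zeta(\cdot/Y)$. Suppose that $R_0\le Y(s)\le e^{\alpha s}$ and $Y'\ge-Y/4$. Then
$$(\partial_s+b\,\partial_y)\zeta_Y=\frac yY\,\zeta'\Big(\frac yY\Big)\Big(\frac{b(y)}y-\frac{Y'}Y\Big)\ge0 .$$
Hence (23) and (24) give
$$\frac d{ds}\mu_s(\zeta_{Y(s)})\ge-C\,Y(s)^{-2}. \tag{25}$$
First take $Y(s)=e^{\alpha s}$, and write $\tilde\mu_s=\zeta_{e^{\alpha s}}\mu_s$. For a suitable $C$, the bounded function $\tilde\mu_s(\mathbb R)-Ce^{-2\alpha s}$ is nondecreasing. So $\tilde\mu_s(\mathbb R)$ has a limit $m(\chi)$, and
$$\tilde\mu_s(\mathbb R)\le m(\chi)+Ce^{-2\alpha s}. \tag{26}$$

*Tightness.* Fix $R\ge R_0$ and a large $s_1$. Apply (25) with $Y(s)=Re^{(s_1-s)/4}$ on $[s_0,s_1]$, where $s_0$ is defined by $Y(s_0)=e^{\alpha s_0}$. Since $s_0\to\infty$ with $s_1$,
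$$\liminf_{s\to\infty}\mu_s(\zeta_R)\ge m(\chi)-CR^{-2}. \tag{27}$$

*Identification of the limit.* For $\psi\in C_c^\infty(\mathbb R)$, (24) shows that $s\mapsto\tilde\mu_s(\psi)$ is Lipschitz for large $s$. Thus every sequence $s_n\to\infty$ has a subsequence along which $\tilde\mu_{s_n+s}\to\bar\mu_s$ for all $s\in\mathbb R$. By (27), the measures $\bar\mu_s$ have mass $m(\chi)$ and form a tight family. By (24), they solve the forward equation $\frac d{ds}\bar\mu_s(\psi)=\bar\mu_s(\mathcal A\psi)$.

The drift $b$ is smooth and points inward, so the martingale problem for $(\mathcal A,C_c^\infty)$ is well posed. Let $P_s$ be its semigroup. We use two standard facts. First, a probability-valued solution of the forward equation is determined by its initial value [11, Proposition 4.9.19]. Second, a positive recurrent one-dimensional diffusion converges in law to its invariant distribution from every starting point [14, Chapter 23]. By monotonicity in the starting point, $P_s\psi\to\Pi(\psi)$ locally uniformly.

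Together with tightness, these facts give
$$\bar\mu_0(\psi)=\bar\mu_{-s}(P_s\psi)\longrightarrow m(\chi)\,\Pi(\psi)\qquad(s\to\infty).$$
Hence $\mu_s\to m(\chi)\Pi$ vaguely. The map $\chi\mapsto m(\chi)$ is additive, positively homogeneous and monotone, so it is integration against a finite measure $\mathfrak m$. Dividing by $h$ gives (22). The last assertion follows from (26). $\square$

### 5.2 Positivity

**Lemma 5.3.** *If $\mathbb P(Q_T>\underline q)>0$, then $\mathfrak m\ne0$.*

*Proof. A submartingale.* Let $\psi_0(y)=\cos^2(\pi y/2R)$ on $[-R,R]$. Then
$$\mathcal A\psi_0+\alpha\psi_0=\frac{\pi^2}{4R^2}+\Big(\alpha-\frac{\pi^2}{2R^2}\Big)\psi_0+b\psi_0' .$$
For $R_0\le|y|\le R$ we have $b\psi_0'\ge0$. For $|y|\le R_0$ and large $R$ we have $b\psi_0'=O(1/R)$ and $\psi_0\ge1/2$. So we can fix $R$ such that $\mathcal A\psi_0+\alpha\psi_0\ge\pi^2/4R^2$ on $[-R,R]$.

By (21) and (16), the process
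$$H_t=\tau^{-\delta/2-\alpha}h(y_t)\psi_0(y_t)$$
has nonnegative drift on $\Gamma_t\cap\{|y_t|\le R\}$ when $\tau$ is small.

*Reaching the limit with a position left.* We know that $X_T\ne0$ almost surely. If $F=\infty$, it follows that $X_T<0$ on $\{Q_T>\underline q\}$. By continuity of the paths, there are $d\in(0,1)$ and $K\ge1$ such that, for all $t_0$ close to $T$, the event
$$\Omega_0=\{Q_{t_0}-\underline q\ge3d,\ \ |X_{t_0}|+|\bar S_{t_0}|\le K,\ \text{ and }X_{t_0}<0\text{ if }F=\infty\}$$
has positive probability.

Let $\theta\le T$ be the first time after $t_0$ at which $X=0$ or $|\bar S-\bar S_{t_0}|=K+2$. On $\Omega_0$, (9) gives $|v_t|\le C_K\tau^{-1/r}$ almost everywhere on $[t_0,\theta]$. So $|Q-Q_{t_0}|\le d$ on this interval if $t_0$ is close enough to $T$.

Put $t_1=(t_0+T)/2$. By the time change, with positive conditional probability $\bar S-\bar S_{t_0}$ visits both $K+1$ and $-(K+1)$ before time $t_1$ and before reaching $\pm(K+2)$. In that case $X$ must vanish on the way. Hence
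$$\Omega_1=\Omega_0\cap\{\theta\le t_1,\ X_\theta=0\}\in\mathcal F_\theta$$
has positive probability.

*Staying near the limit.* On $\Omega_1$, let $\theta'\le T$ be the first time after $\theta$ at which $|y_t|=R$, and consider $t\in[\theta,\theta')$. As long as $|Q_t-Q_\theta|\le d$, the variable $\bar S_t=\bar S_\theta+X_t-(Q_t-Q_\theta)$ is bounded by a constant. Then (8) gives $|v_t|\le C_{K,R}\,\tau^{-1/2}$. For $t_0$ close to $T$, it follows that $|Q_t-Q_\theta|$ never reaches $d$ on $[\theta,\theta')$. Therefore $\Gamma_t$ holds throughout this interval.

Since $\psi_0(\pm R)=0$, we obtain, for $\chi=1$ and $t\in[t_1,T)$,
$$e^{\alpha s}\mu_s([-R,R])\ge\mathbb E[H_{t\wedge\theta'};\Omega_1]\ge\mathbb E[H_\theta;\Omega_1]>0 .$$
This is incompatible with $\mu_s([-R,R])=O(e^{-2\alpha s})$. By Lemma 5.2, $\mathfrak m\ne0$. $\square$

### 5.3 Passage to the terminal time

*Proof of Theorem 5.1.* Put $c_*=C_\delta\int\sigma^{-\delta}\,\mathfrak m(d\sigma)$. By (17) and (22), the inner limit in (20) equals $\Pi([-R,R])\int\sigma^{-\delta}d\mathfrak m$. So (20) holds for this constant.

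For $R\ge1$ choose $t$ so that $\sqrt\tau=\varepsilon/R$. Let $I$ be a bounded interval. The event $\{X_t\in\varepsilon I\}$ equals $\{\sigma_ty_t\in RI\}$. Hence (22) and (15) give
$$\lim_{R\to\infty}\lim_{\varepsilon\downarrow0}\varepsilon^{-\delta}\,\mathbb P(X_t\in\varepsilon I)=c_*\int_{I\cap(-\infty,0)}\delta|x|^{\delta-1}dx. \tag{28}$$

It remains to replace $X_t$ by $X_T$. Fix $d\in(0,1/4)$ and let
$$\Omega'=\{|X_T-X_t|>2d\varepsilon,\ \ |X_t|\wedge|X_T|\le\varepsilon\}.$$
On $\Omega'\cap\{v^*<d\varepsilon/\tau\}$ we have
$$|\bar S_T-\bar S_t|\ge\max\{d\varepsilon,\ |X_t|-2\varepsilon\}\ge c_d(\varepsilon+|X_t|).$$
By (10), $\mathbb E(\varepsilon+|X_t|)^{-2}\le C\varepsilon^{\delta-2}$. So (6) and Chebyshev's inequality give
$$\mathbb P(\Omega')\le C\Big(\frac\tau{d\varepsilon}\Big)^\delta+C_d\,\tau\,\varepsilon^{\delta-2}\le C_d\,R^{-2\delta}\varepsilon^\delta .$$

Take $I=[-1,0]$ or $I=[0,1]$. Let $I_-$ and $I_+$ be this interval shortened and lengthened by $2d$ at both ends. Then
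$$\mathbb P(X_t\in\varepsilon I_-)-\mathbb P(\Omega')\le\mathbb P(X_T\in\varepsilon I)\le\mathbb P(X_t\in\varepsilon I_+)+\mathbb P(\Omega').$$
Multiply by $\varepsilon^{-\delta}$ and let $\varepsilon\downarrow0$, then $R\to\infty$, then $d\downarrow0$. By (28), this gives the two limits in the theorem.

If $\mathbb P(Q_T>\underline q)>0$, then $c_*>0$ by Lemma 5.3. Otherwise $\underline q=0$ and $Q_T=0$ almost surely. Then $X_T=B_T$ has a bounded density, and $c_*=0$. $\square$

**Corollary 5.4.** *In the setting of Theorem 5.1, suppose that $c_*>0$.*

*(i) Given $|S_T-\ell|\le\varepsilon$, the variable $(\ell-S_T)/\varepsilon$ converges in law as $\varepsilon\downarrow0$ to the distribution with density $\delta x^{\delta-1}$ on $(0,1)$.*

*(ii) For large $\lambda$, $c\lambda^{-\delta}\le\mathbb P(v^*\ge\lambda)\le C\lambda^{-\delta}$. In particular, the marginal cost $N$ is not uniformly integrable.*

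*Proof.* Part (i) is immediate from the theorem. In (ii), the upper bound is (6). The lower bound follows from the first inequality in (11), whose left side is at least $c\rho^\delta$ by (22). Finally, a uniformly integrable martingale would satisfy $\lambda\,\mathbb P(\sup|N|\ge\lambda)\to0$. $\square$

Thus the marginal cost is not the conditional expectation of any integrable terminal variable. Part of its mass concentrates at $(T,\ell)$, and (20) converts that part into the bunching constant.

## 6 The event of full liquidation

The continuity problem discussed in [1] asks whether the optimal position vanishes only when the constraint requires it to. The next result answers the corresponding question for the observed price when the impact is concave. It also completes the proof of (1).

**Theorem 6.1.** *Let $0<\delta<1$ and let Assumption 1 hold. For every optimal strategy of (2), up to null sets,*
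$$\{Q_T=0\}=\{S_T>\ell\}=\{S_0+\bar S_T-kq_0>\ell\}.$$
*If Assumption 2 also holds, then (1) holds with $c_*>0$.*

*Proof.* On $\{B_T>0\}$, the constraint forces $Q_T=0$ and $X_T>0$. On $\{B_T<0\}$, it forces $X_T\le0$. The event $\{B_T=0\}$ is null, and $\mathbb P(B_T<0)>0$ by the time change. In view of Theorem 5.1, it suffices to show that $Q_T>0$ almost surely on $\{B_T<0\}$.

*Reduction to $G=0$.* Let $Q^0$ be the minimizer for $\underline q=0$, $F=\infty$, $G=0$. It is unique, because the running cost is strictly convex and the constraint $Q_T\le B_T^-$ is convex.

In problem (2), $G$ is nonincreasing. Since $J(Q)\le J(Q\vee Q^0)$, the running cost of $Q$ is at most that of $Q\vee Q^0$. By (5), the running cost of $Q\wedge Q^0$ is then at most that of $Q^0$. Uniqueness gives $Q\ge Q^0$. We may therefore assume that $G=0$ and $Q=Q^0$.

Conditional optimality and the first bound in (7) now give
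$$\tau|v_t|^r\le C\,\mathbb E_t\int_t^T|\tilde v|^r$$
for every continuation $\tilde v$ that avoids $\mathbf D$. We use two such continuations.

*Selling at constant speed.* The choice $\tilde v=Q_t/\tau$ gives $|v_t|\le CQ_t/\tau$. By Gronwall's lemma,
$$Q_t\ge q_0(\tau/T)^C. \tag{29}$$

*Waiting for the limit.* On $\{X_t<0\}$, do not trade until the time $\theta$ at which $X_t+\bar S-\bar S_t$ reaches $0$, and then track $\bar S-\bar S_\theta$. The exponential martingale inequality gives $\mathbb P_t(\theta<T)\le e^{-cX_t^2/\tau}$. Lemma 3.3, applied to $M=\bar S-\bar S_{\cdot\wedge\theta}$, yields
$$|v_t|\le C\tau^{-1/2}e^{-cX_t^2/\tau}\quad\text{on }\{X_t<0\}. \tag{30}$$

On $\{B_T<0,\ Q_T=0\}$ we have $X_t\to B_T<0$. By (30), $Q_t=\int_t^Tv$ then tends to $0$ faster than every power of $\tau$. This contradicts (29), so the event is null. $\square$

## 7 Conclusion

Putting the minimum price condition on the observed price, with no short positions, makes the liquidation problem well posed for every linear permanent impact. Under our assumptions and concave temporary impact, optimal trading then produces a one-sided singularity in the law of the closing price, with exponent equal to the impact exponent. The same singularity arises from a finite penalty such as a digital payoff. The reason is that controlling the price over the last $\tau$ units of time, starting near the limit, costs only of order $\tau^{(1-\delta)/2}$. Any fixed penalty therefore acts as a hard constraint near the close.

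Several questions remain open. We do not prove uniqueness of the optimal strategy when the problem is not convex, so $c_*$ might depend on the minimizer. Our bounds on $\sigma$ exclude the Heston model without truncation. Finally, [1] also considers orders that pause or stop when the price crosses the limit; their versions for the observed price are not treated here.
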